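# $\epsilon$-rank and the Partition Staircase: The Full Gram Spectrum of Deep Tanh Networks at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-rank of a neural network counts the eigenvalues above $\epsilon$ of the Gram matrix of its last hidden layer. Its small value at initialization is usually explained by the near linearity of tanh. We determine the exponential rate, in depth, of every one of these eigenvalues, and we find that linearization gives the wrong rates. For a random tanh network of fixed width with negative top Lyapunov exponent, the $j$-th rate is twice the $j$-th largest *sum* of Lyapunov exponents, with repetitions allowed. Without biases, only sums with an odd number of terms occur. For Gaussian Xavier initialization with width $n$ and depth $L\gg n\log n$, the $\epsilon$-rank is therefore a staircase whose $N$-th step has height equal to the number of partitions of $N$ into an odd number of parts. The depth scale $n\log n$ is sharp. The rates do not depend on the input dimension or on the choice of a nondegenerate first layer.

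## 1 Introduction

The neurons of the last hidden layer form the basis in which a network expands its output, and the conditioning of this basis affects how quickly the network can be trained. Yang, Zhao and Zhu [18] measure it by the $\epsilon$-rank and observe that the loss falls in steps as the $\epsilon$-rank rises. They attribute the low initial rank to the near linearity of tanh, and they propose to raise it by redesigning the first hidden layer.

Several lines of work describe the effect of depth on random networks. Daneshmand et al. [3] prove collapse to rank one for linear networks. Feng et al. [4] and Haas et al. [8] describe the singular values of Jacobians by Lyapunov exponents, in models with independent layer Jacobians or random gates. Kogler, Schwarz and Kittle [12] prove limit theorems for the size of the signal in leaky ReLU networks, and Caesar [1] computes the finite-width correction to the growth rate of the distance between two inputs. Several inputs are treated jointly by Hanin [9], through expansions in the inverse width, and by Li, Nica and Roy [14], for shaped activations at depth proportional to width. To our knowledge, the decay rates of the lower Gram eigenvalues of a nonlinear network have not been determined.

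We consider the network
$$
y_{k+1}(x)=\tanh\big(W_ky_k(x)+b_k\big)\in\mathbb R^n,\qquad k=1,\dots,L-1, \tag{1}
$$
with an arbitrary first hidden layer $y_1$ and random later layers. The proposal of [18] suggests a question: how fast does each Gram eigenvalue decay with depth, and can the first layer change that rate?

Under Xavier initialization without biases the signals tend to zero, so the layers become ever closer to linear. One might expect the answer for a linear network. However, the cube of the slowest linear mode outlives most of the other linear modes, and so do many other products of modes. Counting these products gives the following law.

***Partition staircase:*** *Under Gaussian Xavier initialization with $L\gg n\log n$, the leading Gram eigenvalues gather on a logarithmic scale at the levels $e^{-NL/n}$, $N=1,2,\dots$. Level $N$ holds as many eigenvalues as $N$ has partitions into an odd number of parts.*

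The paper makes three contributions.

1. **The full spectrum at fixed width.** We find the almost sure rate of every Gram eigenvalue, with or without biases, whenever the top Lyapunov exponent is negative. This includes the uniform initialization discussed in [18].
2. **The partition staircase and its depth scale.** We prove the law above as width and depth grow together, and we show that it can fail for $n\ll L\ll n\log n$.
3. **Consequences for initialization.** All nondegenerate first layers give the same rates. Under Gaussian Xavier initialization the smallest eigenvalue decays at a rate of order $(\log n)^2/n$ per layer, where linearization predicts order $\log n$.

Products of multipliers are classical in the theory of normal forms and of composition operators. Li, Queffélec and Rodríguez-Piazza [13] use them, with Weyl's inequality, to bound singular values from below, and Lemma 3.6 is a finite form of that idea. González-Tokman and Quas [7] show that transfer operator cocycles of random Blaschke products have the multiples of one exponent as their Lyapunov spectrum. In our problem the maps are multidimensional and need not contract uniformly, and only $n$ functions are observed, possibly on finitely many inputs. We must show that these neurons detect all the leading products, with losses that stay small as $n$ grows.

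Section 2 states the results and Section 3 proves them. Section 4 draws the consequences for initialization, and Section 5 concludes. Growth estimates for the random layers are proved in the appendix.

## 2 Partition Staircase

### 2.1 Preliminary

Let $(\Omega,\nu)$ be a probability space of inputs, such as a domain with normalized Lebesgue measure or a finite data set. The first layer is any measurable map $y_1:\Omega\to[-1,1]^n$. An independent random first layer is covered by conditioning. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $s_1\ge s_2\ge\cdots$ for singular values.

**Definition 2.1** ([18]). The Gram matrix of layer $L$ is $M_L=\int y_Ly_L^T\,d\nu$, with eigenvalues $\mu_1(L)\ge\dots\ge\mu_n(L)$. Its **$\epsilon$-rank** is $r_\epsilon(M_L)=\#\{j:\mu_j(L)>\epsilon\}$.

All parameters in (1) are independent, and the weights have a common symmetric log-concave density. In the **unbiased** case $b_k=0$. In the **biased** case the biases have a common symmetric log-concave density. **Gaussian Xavier initialization** [6] is the unbiased case with weights $N(0,1/n)$.

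Let $\bar y_k$ be the stationary solution of (1). It is zero in the unbiased case. In the biased case, $\bar y_1$ is drawn independently from the unique stationary law of the recursion (see Appendix A). Put
$$
a_k=W_k\bar y_k+b_k,\qquad A_k=\operatorname{diag}(\tanh' a_k)\,W_k,\qquad A_{k,l}=A_{l-1}\cdots A_k .
$$
The **Lyapunov exponents** are the almost sure limits $\lambda_i=\lim_L L^{-1}\log s_i(A_{1,L})$. For Gaussian Xavier initialization, Newman's formula [15] gives
$$
\lambda_i=\tfrac12\Big[\log\tfrac2n+\psi\big(\tfrac{n-i+1}{2}\big)\Big], \tag{2}
$$
where $\psi$ is the digamma function. For fixed $i$ this is $-i/(2n)+O(n^{-2})$.

**Definition 2.2.** In the biased case every degree $r\ge0$ is **admissible**. In the unbiased case only odd degrees are. A multi-index $\alpha\in\mathbb N_0^n$ is admissible if its degree $|\alpha|=\sum_i\alpha_i$ is. When $\lambda_1<0$, we let $\chi_1\ge\chi_2\ge\cdots$ list the numbers $\alpha\cdot\lambda$ over admissible $\alpha$, with multiplicity.

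**Definition 2.3.** A tuple $(x_1,\dots,x_j)$ is **separated** if the $j$ vectors $y_1(x_p)$ are distinct in the biased case, or if the $2j$ vectors $\pm y_1(x_p)$ are distinct in the unbiased case. It is **$\delta$-separated** if their mutual distances are at least $\delta$.

### 2.2 Partition Staircase

**Theorem 2.1.** *Fix $j\le n$. Suppose that $\lambda_1<0$ and that the separated $j$-tuples have positive $\nu^{\otimes j}$-measure. Then, almost surely,*
$$
\lim_{L\to\infty}\frac1L\log\mu_j(L)=2\chi_j .
$$

**Remark 2.1.** The separation hypothesis is necessary: without it, $\mu_j(L)=0$ by identity (3) below. The condition $\lambda_1<0$ holds whenever the weight variance is at most $1/n$. Indeed, $|Wv|$ is nonconstant for every unit vector $v$, so the strict Cauchy–Schwarz inequality and compactness give $\kappa:=\max_{|v|=1}\mathbb E|Wv|<1$. Then $\mathbb E|A_{1,L}v|\le\kappa^{L-1}$.

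**Example 2.1** (Width two). For Gaussian Xavier initialization with $n=2$, formula (2) gives $\lambda_1\approx-0.289$ and $\lambda_2\approx-0.982$. Hence $\chi_2=3\lambda_1>\lambda_2$, and $\mu_2(L)=\mu_1(L)^{3+o(1)}$. The second eigenvalue is already governed by the nonlinearity.

A multi-index $\alpha$ can be read as the partition with $\alpha_i$ parts equal to $i$. Let $p_o(N)$ count the partitions of $N$ into an odd number of parts. Let
$$
(N_1,N_2,\dots)=(1,2,3,3,4,4,5,5,5,5,6,\dots)
$$
list each integer $N\ge1$ exactly $p_o(N)$ times.

**Theorem 2.2.** *Consider Gaussian Xavier initialization with $n\to\infty$ and $L/(n\log n)\to\infty$. The inputs and the first layer may depend on $n$. Fix $j$, and suppose that for some constant $D$ the $n^{-D}$-separated $j$-tuples have measure at least $n^{-D}$. Then*
$$
-\frac nL\log\mu_j(L)\longrightarrow N_j\qquad\text{in probability.}
$$

**Example 2.2** (The staircase). Suppose that the hypothesis of Theorem 2.2 holds for every fixed $j$. Let $\epsilon=e^{-tL/n}$, where $t>0$ is not an integer. With probability tending to one,
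$$
r_\epsilon(M_L)=R(t):=\sum_{1\le N<t}p_o(N).
$$

| $\lfloor t\rfloor$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Prediction from linearization | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
| $\epsilon$-rank $R(t)$ | 1 | 2 | 4 | 6 | 10 | 15 | 23 | 33 | 49 | 69 |

The next theorem shows that the depth scale $n\log n$ cannot be lowered.

**Theorem 2.3.** *Let $\nu$ be uniform on $j$ inputs that $y_1$ maps to the coordinate vectors $e_1,\dots,e_j$. Consider Gaussian Xavier initialization with $n\to\infty$, $L/n\to\infty$ and $L/(n\log n)\to0$. Then $-\frac nL\log\mu_j(L)\to j$ in probability.*

These inputs satisfy the separation hypothesis of Theorem 2.2. For $j=4$, the limit is therefore $4$ below the scale $n\log n$ and $3$ above it.

## 3 Theoretical Explanation of the Partition Staircase

### 3.1 Reduction to Determinants

Summing the principal $j\times j$ minors of $M_L$ and applying Andréief's identity gives
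$$
\sum_{|I|=j}\prod_{i\in I}\mu_i(L)=\frac1{j!}\sum_{|I|=j}\int\Big(\det\big[y_{L,i}(x_p)\big]_{p\le j,\,i\in I}\Big)^2\,d\nu^{\otimes j}. \tag{3}
$$
The left side lies between $\mu_1\cdots\mu_j$ and $\binom nj\mu_1\cdots\mu_j$. It therefore suffices to estimate the determinants. For lower bounds we use the following published inequality.

**Lemma 3.1** (Carbery and Wright [2, Theorem 8]). *There is an absolute constant $C$ such that, for every random vector $\xi$ with a log-concave density, every nonzero real polynomial $P$ of degree at most $m$, and every $t>0$,*
$$
\mathbb P\Big(|P(\xi)|\le t\,\big(\mathbb EP(\xi)^2\big)^{1/2}\Big)\le Cm\,t^{1/m}.
$$

We prove Theorems 2.1 and 2.2 together, with the following conventions.

| | Regime I (Theorem 2.1) | Regime II (Theorem 2.2) |
|---|---|---|
| Scale $T$ | $L$ | $L/n$ |
| Exponent $\ell_i$ | $\lambda_i$ | $-i/2$ |
| Good tuple | separated | $n^{-D}$-separated |
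| "Typically" | almost surely, for all large $L$ | with probability tending to one |

Random terms $o(T)$ are understood in the corresponding sense. In Regime II, all probability estimates are uniform in the choice of a good tuple. In both regimes $\log(nL)=o(T)$. Let $X\le0$ be the sum of the $j$ largest numbers $\alpha\cdot\ell$ with $\alpha$ admissible.

The deviations $z_k(x)=y_k(x)-\bar y_k$ satisfy $z_{k+1}=f_k(z_k)$, where
$$
f_k(z)=\tanh(a_k+W_kz)-\tanh a_k .
$$
Put $f_{k,l}=f_{l-1}\circ\dots\circ f_k$. This map fixes $0$ and has derivative $A_{k,l}$ there. It is odd in the unbiased case.

For vectors $v_1,\dots,v_j$, let $\operatorname{sep}(v_1,\dots,v_j)$ be the least length of the vectors $v_p$ and $v_p-v_q$ with $p\ne q$. In the unbiased case we include the vectors $v_p+v_q$ as well. The following lemma is proved in Appendix A.

**Lemma 3.2.** *There are constants $c,C_1>0$ with the following properties.*

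*(a) For each $\delta>0$, typically*
$$
\|W_k\|,\ \|A_{k,l}\|\le e^{\delta T},\qquad |\tanh^{(r)}(a_{k,i})|\ge e^{-\delta T}
$$
*for all $k<l\le L$, all $i\le n$ and all admissible $r<2j$.*

*(b) If $k/L\to\eta$ and $l/L\to\eta'$ with $0<\eta<\eta'\le1$, then $\log s_i(A_{k,l})=(\eta'-\eta)\ell_iT+o(T)$ for $i\le j$.*

*(c) If $k/L\to\eta\in(0,1]$, then typically $\sup_x|z_k(x)|\le e^{-c\eta T}$.*

*(d) If $k/L\to\eta\in(0,1]$, then for each good tuple, typically $\operatorname{sep}(z_k(x_1),\dots,z_k(x_j))\ge e^{-C_1\eta T}$.*

**Lemma 3.3.** *Fix $\delta>0$ and put $K=e^{\delta T}$. Typically, every $f_{k,l}$ with $k\le l\le L$ is holomorphic on the complex ball $|z|\le K^{-8}$, and there*
$$
|f_{k,l}(z)-A_{k,l}z|\le K^7|z|^2,\qquad |f_{k,l}(z)|\le2K|z| .
$$

*Proof.* On the strip $|\operatorname{Im}t|\le\pi/4$ we have $|\tanh t|\le1$, and hence $|\tanh' t|\le2$ and $|\tanh'' t|\le4$. Thus
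$$
|f_i(z)-A_iz|\le2|W_iz|^2\qquad\text{if $|W_iz|\le\tfrac12$ or $z$ is real.} \tag{4}
$$
We may assume $K\ge\max(8,L)$. We argue by induction on $l$, using
$$
f_{k,l}(z)-A_{k,l}z=\sum_{i=k}^{l-1}A_{i+1,l}\,(f_i-A_i)\big(f_{k,i}(z)\big).
$$
The induction hypothesis gives $|W_if_{k,i}(z)|\le2K^2|z|<\frac12$. By (4) and Lemma 3.2(a), the sum has norm at most $8LK^5|z|^2\le K^7|z|^2$. The second bound follows from the first. ∎

For a real matrix $B$ with singular values $1>s_1\ge\dots\ge s_n$, let $\theta_1\ge\theta_2\ge\cdots$ list the numbers $s^\alpha$ over admissible $\alpha$. Put $\Theta(B)=\theta_1\cdots\theta_j$. The values $s_1,\dots,s_j$ and $s_1,s_1^3,\dots,s_1^{2j-1}$ all occur in the list, so
$$
\theta_j\ge\max(s_j,\ s_1^{2j-1}). \tag{5}
$$
For the same reason, $\theta_1,\dots,\theta_j$ are attained by multi-indices of degree less than $2j$ that are supported on the first $j$ coordinates. In the situation of Lemma 3.2(b), it follows that
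$$
\log\Theta(A_{k,l})=(\eta'-\eta)XT+o(T). \tag{6}
$$

### 3.2 Upper Bound

Let $\mathbb B$ be the open unit ball of $\mathbb C^n$. A holomorphic function on $\mathbb B$ is admissible if its Taylor series contains only admissible monomials. For $v_1,\dots,v_j\in\mathbb B$, define
$$
\mathcal V(v_1,\dots,v_j)=\sup\big|\det[P_q(v_p)]_{p,q\le j}\big|,
$$
where the supremum is over admissible $P_1,\dots,P_j$ bounded by $1$ on $\mathbb B$. This quantity is at most $j!$ and is invariant under real orthogonal maps. It serves as a volume that accounts for nonlinear features.

**Lemma 3.4.** *Let $B$ be real with $\|B\|\le\frac14$. Let $g:\mathbb B\to\mathbb C^n$ have admissible components and satisfy $|g(z)-Bz|\le s_j(B)$ on $\mathbb B$. Then*
$$
\mathcal V(g(v_1),\dots,g(v_j))\le j^j\big((n+1)^{2j}+3\big)^j\,\Theta(B)\,\mathcal V(v_1,\dots,v_j).
$$

*Proof.* By orthogonal invariance we may assume $B=\operatorname{diag}(s_i)$. Fix multi-indices attaining $\theta_1,\dots,\theta_{j-1}$. Let $P$ be admissible and bounded by $1$, and let $Q_1,\dots,Q_{j-1}$ be its monomial terms with these multi-indices.

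Averaging over rotations of the complex coordinates shows that each monomial term and each homogeneous part of $P$ is bounded by $1$ on $\mathbb B$. By Cauchy's estimate, $P$ is $2$-Lipschitz on $\frac12\mathbb B$, which contains $Bz$ and $g(z)$. Therefore
$$
P\circ g=\sum_{i<j}\theta_iQ_i+E,
$$
where $E$ is admissible and, by (5),
$$
|E|\le(n+1)^{2j}\theta_j+\sum_{r\ge2j}s_1^r+2s_j\le\big((n+1)^{2j}+3\big)\theta_j .
$$
The three terms bound the remaining monomials of degree less than $2j$, the higher degrees, and $P(g(z))-P(Bz)$.

Apply this decomposition in every column of $\det[P_q(g(v_p))]$ and expand into $j^j$ terms. A term that uses the same index $i<j$ in two columns vanishes, since those columns are proportional. Any other term uses distinct indices forming a set $I\subset\{1,\dots,j-1\}$, together with $j-|I|$ remainders. Since $\theta_j^{\,j-|I|}\prod_{i\in I}\theta_i\le\Theta(B)$, the bound follows. ∎

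**Proposition 3.1.** *For each $\zeta>0$, typically every determinant in (3), for every tuple of inputs, has modulus at most $e^{(X+\zeta)T}$.*

*Proof.* Fix an integer $i_0$ with $ci_0>|\ell_j|+1$, and an integer $m>i_0$. Put
$$
k_i=\lceil iL/m\rceil,\qquad \rho=e^{-(|\ell_j|+1)T/m},\qquad g_i(z)=\rho^{-1}f_{k_i,k_{i+1}}(\rho z).
$$
Use Lemma 3.3 with $\delta=1/(8m)$, so that $\rho\le K^{-8}$. For $i_0\le i<m$ and $z\in\mathbb B$,
$$
|g_i(z)-A_{k_i,k_{i+1}}z|\le K^7\rho=e^{(\ell_j-1/8)T/m}.
$$
By Lemma 3.2(b), each $g_i$ typically satisfies the hypotheses of Lemma 3.4. By Lemma 3.2(c), typically $z_{k_{i_0}}(x)/\rho\in\mathbb B$ for all $x$. Applying Lemma 3.4 to the $m-i_0$ blocks and using (6), we obtain
$$
\mathcal V\big(z_L(x_1)/\rho,\dots,z_L(x_j)/\rho\big)\le e^{(1-i_0/m)XT+o(T)}
$$
uniformly in the inputs.

The neuron $y_{L,i}$ is the value at $z_L/\rho$ of the function $z\mapsto\bar y_{L,i}+\rho z_i$, which is admissible and bounded by $2$. Each determinant is thus at most $2^j\mathcal V$ in modulus. It remains to take $m$ large. ∎

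### 3.3 Lower Bound

Let $\Phi$ be a function of $W\in\mathbb C^{n\times n}$ that is real on real matrices, and put
$$
S(\Phi)=\sup_{\|W\|_\infty\le1}|\Phi(W)| .
$$
Given constants $c_0,C_0>0$, call $\Phi$ **regular** if it is holomorphic and bounded by $C_0$ on $\|W\|_\infty\le e^{c_0T}$, and if $S(\Phi)\ge e^{-C_0T}$. The next lemma shows that a random layer nearly attains $S(\Phi)$.

**Lemma 3.5.** *Fix $c_0,C_0,\delta>0$ and a deterministic index $k=k(L)<L$. Let $\Phi$ be a random function determined by $\bar y_1$, $a_k$ and the parameters $(W_i,b_i)$ with $i\ne k$. Typically, if $\Phi$ is regular, then*
$$
|\Phi(W_k)|\ge e^{-\delta T}S(\Phi).
$$
*This holds simultaneously for any family of $e^{o(T)}$ such functions.*

*Proof.* First let $\Phi$ be deterministic and regular, and write $S=S(\Phi)$. Fix $m$ with $c_0m/2\ge C_0+\delta$, and let $P$ be the Taylor polynomial of $\Phi$ of degree $m$. The homogeneous part of $\Phi$ of degree $r$ is bounded by $C_0(e^{-c_0T}\|W\|_\infty)^r$. Hence, for large $T$,
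$$
|\Phi-P|\le e^{-\delta T}S\qquad\text{on }\|W\|_\infty\le e^{c_0T/2}.
$$
In particular $S(P)\ge S/2$.

Expand $P$ in products of the orthonormal polynomials of the weight distribution. There are at most $(n^2+1)^m$ products, each with at most $m$ nonconstant factors. On the unit disc each factor is $O(1)$ in Regime I and $O(n^{m/2})$ in Regime II. Therefore $S(P)\le e^{o(T)}(\mathbb EP(W_k)^2)^{1/2}$, and Lemma 3.1 gives
$$
\mathbb P\big(|P(W_k)|\le2e^{-\delta T}S\big)\le e^{-\delta T/m+o(T)}.
$$
By Chebyshev's inequality, $\mathbb P(\|W_k\|_\infty>e^{c_0T/2})\le e^{-c_0T+o(T)}$. The desired inequality thus fails with probability at most $e^{-c'T}$ for large $T$, uniformly in $\Phi$, for some $c'>0$.

In the unbiased case a random $\Phi$ is independent of $W_k$, so the same bound applies. In the biased case $n$ is fixed. Given $W_k$, $\bar y_1$ and the other layers, $a_k$ has a density bounded by a constant $C$. Integrating the deterministic estimate over $a_k\in[-L,L]^n$ bounds the failure probability by
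$$
C(2L)^ne^{-c'L}+\mathbb P(\|a_k\|_\infty>L).
$$
This is exponentially small, since log-concave laws have exponential tails. A union bound, with the Borel–Cantelli lemma in Regime I, completes the proof. ∎

**Lemma 3.6.** *Let $G$ be holomorphic near $0\in\mathbb C^n$, with $G(0)=0$. Suppose that $B=DG(0)$ is real, symmetric and positive semidefinite, with $\|B\|<1$. There are admissible multi-indices $\alpha^1,\dots,\alpha^j$ and $\gamma^1,\dots,\gamma^j$, of degrees less than $2j$, such that the coefficient of $\prod_pv_p^{\alpha^p}$ in $\det[G(v_p)^{\gamma^q}]$ has modulus at least $(n+1)^{-2j^2}\Theta(B)$.*

*Proof.* Let $\mathcal T_{\gamma\alpha}$ be the coefficient of $v^\alpha$ in $G(v)^\gamma$, with both indices admissible of degree less than $2j$. The matrix $\mathcal T$ is block triangular with respect to degree. Its diagonal blocks represent $P\mapsto P\circ B$ on homogeneous polynomials, so its eigenvalues are the numbers $s(B)^\alpha$.

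The matrix of $j\times j$ minors of $\mathcal T$ therefore has $\Theta(B)$ as an eigenvalue. Its order is at most $(n+1)^{2j^2}$, so one of its entries has modulus at least $(n+1)^{-2j^2}\Theta(B)$. By multilinearity, these entries are the coefficients in the statement. ∎

**Proposition 3.2.** *For each $\zeta>0$ and each good tuple, typically*
$$
\big|\det[y_{L,q}(x_p)]_{p,q\le j}\big|\ge e^{(X-\zeta)T}.
$$

*Proof.* Fix $\eta\in(0,1)$ and $0<\delta<\min(\eta,c\eta/16)$, and put $k=\lceil\eta L\rceil$. Below, $C$ may increase from line to line but does not depend on $\eta$, $\delta$ or $T$. All estimates hold typically, and $w_q$ denotes row $q$ of $W$. We apply Lemma 3.5 at three layers.

*Step 1: layer $k$ makes the inputs linearly independent.* Put
$$
\Phi_1(W)=\det\big[\tanh\big(a_{k,q}+w_q\cdot z_k(x_p)\big)-\tanh a_{k,q}\big]_{p,q\le j}.
$$
By Lemma 3.2(c), this function is holomorphic and bounded by $2^jj!$ on $\|W\|_\infty\le e^{c\eta T/2}$.

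A uniformly random unit vector $u$ satisfies $\mathbb P(|u\cdot v|\le t|v|)\le C\sqrt n\,t$ for each $v\neq0$. We can therefore choose $u$ with $|u\cdot v|\ge|v|/(C\sqrt n)$ for all the vectors $v$ that define $\operatorname{sep}(z_k(x_1),\dots,z_k(x_j))$. Put $t_p=u\cdot z_k(x_p)$. Let $r_q=q$ in the biased case and $r_q=2q-1$ in the unbiased case.

Restrict $\Phi_1$ to $w_q=\xi_qu$ with $|\xi_q|\le1$. The coefficient of $\prod_q\xi_q^{r_q}$ is
$$
\det[t_p^{r_q}]\prod_q\frac{\tanh^{(r_q)}(a_{k,q})}{r_q!}.
$$
This Vandermonde determinant is, up to sign, a product of at most $j^2$ factors. They are the numbers $t_p$ and $t_p-t_q$, and in the unbiased case also $t_p+t_q$. Lemma 3.2(a),(d) and Cauchy's estimate give $S(\Phi_1)\ge e^{-C\eta T}$.

Lemma 3.5 now gives $|\Phi_1(W_k)|\ge e^{-C\eta T}$. This number is a maximal minor of
$$
Z=[z_{k+1}(x_1),\dots,z_{k+1}(x_j)],
$$
whose entries are bounded by $2$. Thus $Z$ has a left inverse $Z^+$ with $\|Z^+\|\le e^{C\eta T}$.

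*Step 2: layer $k+1$ excites the leading products of modes.* Put
$$
G(v)=f_{k+2,L-1}\big(\tanh(a_{k+1}+v)-\tanh a_{k+1}\big).
$$
For each tuple $\gamma=(\gamma^1,\dots,\gamma^j)$ of admissible multi-indices of degree less than $2j$, put
$$
\Phi_2^\gamma(W)=\det\big[G(Wz_{k+1}(x_p))^{\gamma^q}\big].
$$
On $\|W\|_\infty\le e^{c\eta T/2}$ we have $2|Wz_{k+1}(x_p)|\le2ne^{-c\eta T/2}\le e^{-8\delta T}$. By Lemma 3.3, each $\Phi_2^\gamma$ is holomorphic and bounded by $j!$ there.

Choose an orthogonal matrix $O$ such that $A_{k+2,L-1}O$ is symmetric and positive semidefinite. Put $U=\operatorname{diag}(\tanh' a_{k+1})^{-1}O$, so that $\|U\|\le e^{\delta T}$. Lemma 3.6 applies to $v\mapsto G(Uv)$.

For $V=[v_1,\dots,v_j]$, the matrix $W=UVZ^+$ sends $z_{k+1}(x_p)$ to $Uv_p$. It satisfies $\|W\|_\infty\le1$ whenever $\|V\|_\infty\le e^{-C\eta T}$. The coefficient supplied by Lemma 3.6 has total degree less than $2j^2$. Cauchy's estimate and (6) therefore give, for some $\gamma$,
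$$
S(\Phi_2^\gamma)\ge e^{-C\eta T}\,\Theta(A_{k+2,L-1})\ge e^{(X-C\eta)T}.
$$
There are $e^{o(T)}$ choices of $\gamma$, and $G(W_{k+1}z_{k+1}(x_p))=z_{L-1}(x_p)$. By Lemma 3.5, some $\gamma$ satisfies
$$
\big|\det[z_{L-1}(x_p)^{\gamma^q}]\big|\ge e^{(X-C\eta)T}. \tag{7}
$$

*Step 3: the last layer turns these monomials into neurons.* Put
$$
\Phi_3(W)=\det\big[\tanh\big(a_{L-1,q}+w_q\cdot z_{L-1}(x_p)\big)\big].
$$
This function is holomorphic and bounded by $j!$ on $\|W\|_\infty\le e^{cT/2}$. Its coefficient of $\prod_qw_q^{\gamma^q}$ is
$$
\det[z_{L-1}(x_p)^{\gamma^q}]\prod_q\frac{\tanh^{(|\gamma^q|)}(a_{L-1,q})}{\gamma^q!}.
$$
By (7) and Lemma 3.2(a), $S(\Phi_3)\ge e^{(X-C\eta)T}$. Lemma 3.5 gives a bound of the same form for $|\Phi_3(W_{L-1})|$, which is the determinant in the statement. Finally, choose $\eta$ with $C\eta<\zeta$. ∎

*Proof of Theorems 2.1 and 2.2.* Typically, the bound of Proposition 3.2 holds on at least half the measure of the good tuples. In Regime I this follows from Fubini's theorem and dominated convergence. In Regime II it follows from Fubini's theorem and Markov's inequality.

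The good tuples have measure $e^{-o(T)}$, and $\binom nj=e^{o(T)}$. Identity (3) and Propositions 3.1 and 3.2 thus give
$$
\log(\mu_1\cdots\mu_j)=2XT+o(T).
$$
The hypotheses for $j$ imply those for $j-1$, so we may subtract the corresponding formula for $j-1$. The $j$-th largest value of $2\alpha\cdot\ell$ is $2\chi_j$ in Regime I and $-N_j$ in Regime II. ∎

### 3.4 Depths Below $n\log n$

*Proof of Theorem 2.3.* Put $T=L/n$, so that $T\to\infty$ and $T=o(\log n)$. Follow one input, and write
$$
q_k=|y_k|^2/n,\qquad \beta_k=\mathbb E_\xi\tanh'(\sqrt{q_k}\,\xi),\qquad y_{k+1}=\beta_kW_ky_k+h_k,
$$
where $\xi$ is standard normal. Since $\tanh' t\ge e^{-t^2}$, we have $e^{-q_k}\le\beta_k\le1$. Estimate (A.2) of the appendix, with $q_1=1/n$, gives $\sum_{k<L}\mathbb Eq_k=O(\log T)$. Hence $\prod_{k<L}\beta_k=e^{-o(T)}$ in probability.

Given the earlier layers, Gaussian integration by parts shows that $h_k$ is orthogonal to every linear function of $W_k$. In particular it is the residual of the best linear approximation. From $|\tanh t-t|\le|t|^3/3$ we get $\mathbb E|h_k|^2\le2n\,\mathbb Eq_k^3$. Moreover, $|y_{k+1}|\le|W_ky_k|$ gives
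$$
\mathbb Eq_k^3\le n^{-3}\big((1+2/n)(1+4/n)\big)^{k-1}\le n^{-3}e^{6T}.
$$

The difference $d_k=y_k-(\prod_{i<k}\beta_i)A_{1,k}y_1$ satisfies $d_{k+1}=\beta_kW_kd_k+h_k$. By orthogonality,
$$
\mathbb E|d_L|^2\le\sum_{k<L}\mathbb E|h_k|^2\le\frac{2Te^{6T}}n=n^{-1+o(1)}.
$$
With probability tending to one, the matrix of the $j$ outputs is therefore within $n^{-1/3}$ of $A_{1,L}[e_1,\dots,e_j]$ with its columns multiplied by factors $e^{-o(T)}$.

By (A.1), every column of the $i$-th exterior power of $A_{1,L}[e_1,\dots,e_j]$ has length $e^{-i(i+1)T/4+o(T)}$. The number of columns is bounded, so the exterior power has norm of the same form. The $j$-th singular value is thus $e^{-jT/2+o(T)}=n^{-o(1)}$, and the error $n^{-1/3}$ is negligible. ∎

## 4 Consequences for Initialization and Pre-training

### 4.1 The Size of the Rank Deficiency

**Corollary 4.1.** *Under Gaussian Xavier initialization, if $N_j<n$, then*
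$$
N_j\le-2n\chi_j\le\frac{N_j}{1-N_j/n}.
$$
*If the separated $n$-tuples have positive measure, the almost sure decay rate of the smallest eigenvalue satisfies*
$$
\lim_{L\to\infty}-\frac1L\log\mu_n(L)=\Big(\frac{3}{2\pi^2}+o(1)\Big)\frac{(\log n)^2}{n}\qquad(n\to\infty).
$$

*Proof.* We use the standard bounds $\psi(x)<\log x-\frac1{2x}$ for $x>0$ and $\psi(x)>\log(x-\frac12)$ for $x>\frac12$. With (2), they give $-2n\lambda_i\ge i$ for all $i$, and $-2n\lambda_i\le i/(1-i/n)$ for $i<n$. The first $j$ partitions have all parts at most $N_j$, which proves the first claim.

Let $p(N)$ count all partitions of $N$. Appending a part equal to $1$ shows that $p_o(N)+p_o(N+1)\ge p(N)\ge p_o(N)$. The Hardy–Ramanujan formula $\log p(N)\sim\pi\sqrt{2N/3}$ [11] then gives $N_j\sim3(\log j)^2/(2\pi^2)$. Take $j=n$ and apply Theorem 2.1. ∎

For a linear network with a first layer of full rank, the corresponding rate is $-2\lambda_n=\log n+O(1)$. Linearization thus overstates it by a factor of order $n/\log n$. The proof also shows that only $O((\log n)^2)$ of the exponents $\chi_1,\dots,\chi_n$ come from multi-indices of degree one.

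### 4.2 The First Layer and the Output Layer

On a domain with Lebesgue measure, a single nonconstant neuron $\tanh(w\cdot x+b)$ separates almost every tuple. Theorem 2.1 therefore gives the same rates for every first layer containing such a neuron. Replacing one such layer by another changes $\log\mu_j(L)$ only by $o(L)$.

**Example 4.1** (The pre-training layer of [18]). On $[-1,1]$, let
$$
y_{1,i}(x)=\tanh\big(\tfrac n2(x-t_i)\big),\qquad t_i=-1+2(i-1)/n .
$$
Consider tuples in $[-1+1/n,1]$ with mutual distances at least $4/n$. Between any two of the inputs lies a node at distance at least $1/n$ from both. Also, the first neuron is at least $\tanh\frac12$ at every input. These tuples are therefore $\frac12$-separated, and their measure tends to one for each fixed $j$. When the later layers have Gaussian Xavier initialization, this first layer yields exactly the staircase of Example 2.2.

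The spectral staircase also appears in training time when only the output layer is trained.

**Corollary 4.2.** *In the setting of Example 2.2, let $u(\tau)=\beta(\tau)\cdot y_L$ follow the gradient flow in $\beta$ of $\frac12\|u-f\|_{L^2(\nu)}^2$, with $\beta(0)=0$. Let $\phi_i$ be the orthonormal principal components of the neurons in $L^2(\nu)$, ordered by $\mu_i$. For noninteger $t>0$, in probability and uniformly over $\|f\|_{L^2(\nu)}\le1$,*
$$
\Big\|u(e^{tL/n})-\sum_{i\le R(t)}\langle f,\phi_i\rangle\phi_i\Big\|_{L^2(\nu)}\longrightarrow0 .
$$

*Proof.* The solution is $u(\tau)=\sum_i(1-e^{-\mu_i\tau})\langle f,\phi_i\rangle\phi_i$. At $\tau=e^{tL/n}$, Theorem 2.2 gives $\mu_i\tau\to\infty$ for $i\le R(t)$ and $\mu_{R(t)+1}\tau\to0$. ∎

Thus $p_o(N)$ new features are learned at time $\exp((N+o(1))L/n)$, with plateaus in between.

## 5 Concluding Remarks

In a contracting random tanh network, the Gram spectrum is governed by products of Lyapunov modes. This determines the rate of every eigenvalue at fixed width, and under Gaussian Xavier initialization it turns the $\epsilon$-rank into a partition count beyond depth $n\log n$.

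The results are asymptotic in depth and concern untrained hidden layers. They do not conflict with the gains reported in [18] for networks of two to four layers. Two questions remain open: the form of the crossover when $L$ is comparable to $n\log n$, and the depth required in Theorem 2.2 when $j$ grows with $n$.

## Appendix A. Proof of Lemma 3.2

### A.1 Fixed Width

A symmetric log-concave density is bounded, is bounded below near zero, and has exponential tails. In the biased case, the transition density of (1) is therefore bounded below near zero, uniformly over starting points in $[-1,1]^n$. This is Doeblin's condition. The stationary law is unique and has a density, and the sequence $(\bar y_k,W_k,b_k)$ is stationary and ergodic. In the unbiased case this sequence is independent and identically distributed.

*Parts (a) and (b).* Lemma 3.1 applied to $\det W_k$ shows that $\log\|W_k^{-1}\|$ is integrable, as is $\log\|W_k\|$. The odd derivatives of tanh at zero are nonzero. In the biased case, $a_{k,i}$ has a bounded density and a finite mean. Since $\tanh^{(r)}$ is a nonzero polynomial in $\tanh$, the function $\log|\tanh^{(r)}|$ has finitely many logarithmic singularities and at most linear growth. Thus $\log|\tanh^{(r)}(a_{k,i})|$ is integrable for admissible $r$ in both cases.

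An integrable stationary sequence is $o(k)$ almost surely. This proves the bounds in (a) on $W_k$ and on the derivatives. It also follows that $\log\|A_k^{\pm1}\|$ is integrable.

Oseledets' theorem [16] now gives, almost surely, a basis $v_1,\dots,v_n$ with
$$
\log|A_{1,k}v_i|=k\lambda_i+o(k),\qquad \log|\det A_{1,k}|=k\sum_i\lambda_i+o(k).
$$
Let $B_k$ have columns $e^{-k\lambda_i}A_{1,k}v_i$. Its columns and its determinant have size $e^{o(k)}$, so $\|B_k^{\pm1}\|=e^{o(k)}$. With $\Lambda=\operatorname{diag}(e^{\lambda_i})$ we have
$$
A_{k,l}=B_l\Lambda^{l-k}B_k^{-1}.
$$
Since $\lambda_1<0$, this proves (b) and the rest of (a).

*Part (c).* We combine local stability with an occasional global contraction, a familiar scheme in synchronization by noise [5]. For a real trajectory, (4) shows that $\xi_l=B_l^{-1}z_l$ satisfies
$$
|\xi_{l+1}|\le e^{\lambda_1}|\xi_l|+D_l|\xi_l|^2,\qquad D_l=2\|B_{l+1}^{-1}\|\,\|W_l\|^2\|B_l\|^2=e^{o(l)}.
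$$
Suppose that
$$
|\xi_k|\,\sup_{l\ge k}D_le^{\lambda_1(l-k)/2}\le e^{\lambda_1/2}-e^{\lambda_1}.
$$
Then induction gives $|\xi_l|\le e^{\lambda_1(l-k)/2}|\xi_k|$ for all $l\ge k$.

Let $\rho_k$ be the supremum of the radii $\rho\le1$ for which
$$
\limsup_{l\to\infty}\frac1l\log\sup_{z\in\mathbb R^n,\ |z|\le\rho}|f_{k,l}(z)|\le\frac{\lambda_1}2 .
$$
We have shown that $\rho_k>0$ almost surely. The radius $\rho_{k+1}$ depends only on $a_k$ and the later layers.

The event $E_k=\{2\sqrt n\,\|W_k\|<\rho_{k+1}\}$ has positive probability. In the unbiased case this follows from independence. In the biased case it follows because $(W_k,a_k)$ has a positive density near the origin, given $\bar y_k$ and the later layers. By ergodicity, almost surely some $E_k$ occurs. On that event, $|z_{k+1}(x)|\le2\sqrt n\,\|W_k\|<\rho_{k+1}$ for every $x$. This proves (c) with $c=|\lambda_1|/3$.

*Part (d).* In one layer, the distance between two trajectories in $[-1,1]^n$ is multiplied by at least
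$$
s_n(W_k)\,\tanh'\big(\sqrt n\,\|W_k\|+|b_k|\big).
$$
These factors are independent and identically distributed, with integrable logarithm. Each vector in the definition of $\operatorname{sep}$ is a difference of two trajectories. Here we use $\bar y_k$, and in the unbiased case also $-y_k(x_q)$. For a good tuple the initial differences are almost surely nonzero, because $\bar y_1$ has a density in the biased case. The strong law of large numbers proves (d). ∎

### A.2 Growing Width

Here $a_k=0$ and $A_k=W_k$.

*Part (a).* The squared Frobenius norm of $A_{k,l}$ has mean $n$. By Markov's inequality, $\max_{k<l\le L}\|A_{k,l}\|^2\le nL^3$ with probability at least $1-1/L$. The odd derivatives of tanh at zero are nonzero constants.

*Part (b).* Put $B=A_{k,l}$. By rotation invariance and Gram–Schmidt orthogonalization, $\log|Be_1\wedge\dots\wedge Be_i|$ is a sum of $l-k$ independent copies of
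$$
\tfrac12\sum_{r\le i}\log(\Xi_{n-r+1}/n),
$$
where the $\Xi_m$ are independent chi-square variables with $m$ degrees of freedom. Each copy has mean $-i(i+1)/(4n)+O(n^{-2})$ and variance $O(1/n)$. Whenever $n,T\to\infty$, Chebyshev's inequality gives
$$
\log|Be_1\wedge\dots\wedge Be_i|=-\frac{i(i+1)(l-k)}{4n}+o(T). \tag{A.1}
$$

We pass to singular values as in Hanin and Paouris [10]. The matrix of right singular vectors of $B$ can be taken Haar distributed. If $O_i$ is its leading $i\times i$ block, then
$$
s_1\cdots s_i\,|\det O_i|\le|Be_1\wedge\dots\wedge Be_i|\le s_1\cdots s_i .
$$
Since $\sqrt n\,O_i$ converges in law to a standard Gaussian matrix, $|\det O_i|\ge n^{-i}=e^{-o(T)}$ with probability tending to one. This proves (b).

*Part (c).* For a compact set $S\subset\mathbb R^n$, let $w(S)=\mathbb E_g\sup_{y\in S}g\cdot y$, where $g$ is standard Gaussian. By the Sudakov–Fernique inequality [17], $w$ does not increase under $1$-Lipschitz maps. For an independent weight matrix $W$,
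$$
\mathbb E\,w(WS)=\mathbb E\sup_{y\in S}(W^Tg)\cdot y=\kappa\,w(S),\qquad \kappa=\frac{\mathbb E|g|}{\sqrt n}=1-\frac1{4n}+O(n^{-2}).
$$
The image $S_k$ of $[-1,1]^n$ at layer $k$ therefore satisfies $\mathbb E\,w(S_k)\le n\kappa^{k-1}$. Since $0\in S_k$, we have $\sup_{y\in S_k}|y|\le\sqrt{2\pi}\,w(S_k)$. Markov's inequality proves (c) with $c=1/5$.

*Part (d).* The function $\coth^2t-t^{-2}$ is positive on $(0,\infty)$ and has positive limits at both ends. Hence $\tanh^2t\le t^2/(1+c_*t^2)$ for some $c_*>0$. For a nonzero trajectory, put $q_k=|y_k|^2/n$. Jensen's inequality gives $\mathbb Eq_{k+1}\le\mathbb Eq_k/(1+c_*\mathbb Eq_k)$, and so
$$
\mathbb Eq_k\le\frac1{q_1^{-1}+c_*(k-1)}. \tag{A.2}
$$

Let $y_k$ and $y_k'$ be distinct trajectories. Put
$$
\Delta_k=y_k-y_k',\qquad u=W_ky_k,\qquad v=W_ky_k',\qquad \omega_i=\frac{(u_i-v_i)^2}{|u-v|^2}.
$$
For real $s$ and $t$,
$$
|\tanh s-\tanh t|=\frac{|\sinh(s-t)|}{\cosh s\cosh t}\ge|s-t|\,e^{-(s^2+t^2)/2}.
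$$
Jensen's inequality with the weights $\omega_i$ then yields
$$
\log\frac{|\Delta_{k+1}|}{|\Delta_k|}\ge\log\frac{|W_k\Delta_k|}{|\Delta_k|}-\frac12\sum_i\omega_i(u_i^2+v_i^2).
$$

As $k$ varies, the first terms on the right are independent copies of $\frac12\log(\Xi_n/n)$. Given the earlier layers, $\mathbb E\omega_i^2\le3/n^2$ and $\mathbb Eu_i^4=3q_k^2$. By the Cauchy–Schwarz inequality, the subtracted term has conditional mean at most $\frac32(q_k+q_k')$. By (A.2), its sum over all layers has mean $O(\log L)=o(T)$.

Consequently, if $k/L\to\eta$, then
$$
\log|\Delta_k|\ge\log|\Delta_1|-\eta T/2-o(T)
$$
in probability, uniformly in the starting points. Apply this to pairs among $0$ and the vectors $\pm y_1(x_p)$. For a good tuple $|\Delta_1|\ge n^{-D}/2$, which proves (d) with $C_1=1$. ∎

## References

[1] A. Caesar, *Finite-width shift of the edge of chaos in deep neural networks*, arXiv:2611.06582.

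[2] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001), 233–248.

[3] H. Daneshmand, J. Kohler, F. Bach, T. Hofmann and A. Lucchi, *Batch normalization provably avoids rank collapse for randomly initialised deep networks*, arXiv:2003.01652.

[4] R. Feng, K. Zheng, Y. Huang, D. Zhao, M. Jordan and Z.-J. Zha, *Rank diminishing in deep neural networks*, arXiv:2206.06072.

[5] F. Flandoli, B. Gess and M. Scheutzow, *Synchronization by noise*, Probab. Theory Related Fields 168 (2017), 511–556.

[6] X. Glorot and Y. Bengio, *Understanding the difficulty of training deep feedforward neural networks*, AISTATS, 2010.

[7] C. González-Tokman and A. Quas, *Stability and collapse of the Lyapunov spectrum for Perron–Frobenius operator cocycles*, arXiv:1806.08873.

[8] N. Haas, F. Gatine, A. M. Cosse and Z. Bouraoui, *Why deep Jacobian spectra separate: depth-induced scaling and singular-vector alignment*, arXiv:2602.12384.

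[9] B. Hanin, *Random fully connected neural networks as perturbatively solvable hierarchies*, arXiv:2204.01058.

[10] B. Hanin and G. Paouris, *Non-asymptotic results for singular values of Gaussian matrix products*, Geom. Funct. Anal. 31 (2021), 268–324.

[11] G. H. Hardy and S. Ramanujan, *Asymptotic formulae in combinatory analysis*, Proc. London Math. Soc. 17 (1918), 75–115.

[12] C. Kogler, T. Schwarz and S. Kittle, *Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks*, arXiv:2602.10949.

[13] D. Li, H. Queffélec and L. Rodríguez-Piazza, *Approximation numbers of composition operators on the Hardy space of the ball and of the polydisk*, arXiv:1505.07935.

[14] M. B. Li, M. Nica and D. M. Roy, *The neural covariance SDE: shaped infinite depth-and-width networks at initialization*, arXiv:2206.02768.

[15] C. M. Newman, *The distribution of Lyapunov exponents: exact results for random matrices*, Comm. Math. Phys. 103 (1986), 121–126.

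[16] V. I. Oseledets, *A multiplicative ergodic theorem*, Trans. Moscow Math. Soc. 19 (1968), 197–231.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018, Section 7.2.

[18] J. Yang, Y. Zhao and Q. Zhu, *$\epsilon$-rank and the staircase phenomenon: new insights into neural network training dynamics*, arXiv:2412.05144.
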